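# Sharp Thresholds for ReLU Equilibrium Layers with Orthogonal, Symmetric and Other Sign-Symmetric Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

An equilibrium layer is usable only if its fixed point exists, is unique, and can be computed and differentiated by iteration. Existing guarantees for randomly initialized layers assume contraction or monotonicity. Predictions beyond that range assume that the activation pattern at the fixed point is free from the weights. We remove these assumptions for ReLU layers. At every width, and for every weight law invariant under sign changes of the neurons, we reduce well-posedness to the spectrum of a uniformly random principal submatrix. The reduction gives the sharp stability threshold for three standard initializations: gain $\sqrt2$ for orthogonal weights, $1/\sqrt2$ for symmetric weights, and $\sqrt2$ for independent entries. Below the threshold, all inputs simultaneously have a unique equilibrium, and the backward iteration converges at a rate independent of the width. We also prove an error bound for approximate equilibria. It shows that plain forward iteration converges for orthogonal weights. For symmetric weights, projected gradient descent converges linearly from every starting point, even when the energy is nonconvex.

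## 1 Introduction

A growing family of architectures defines the output of a layer as the solution of an equation [1]. The basic example with $n$ ReLU neurons is
$$z=(Wz+Ux)_+ . \tag{1}$$
Its gradient is obtained from a second, linear iteration that involves only the Jacobian at the solution [2, 3, 4]. Neither iteration has to converge, and (1) may have no solution or several. Rigorous analyses therefore keep the weights small enough for the update to be a contraction [5, 6], or impose monotonicity [7].

Agarwala and Schoenholz [8] found experimentally that orthogonal and symmetric initializations permit training over a wider range of scales. They also calculated stability thresholds, under the hypothesis that $W$ is freely independent of the activation pattern at the fixed point. That pattern is a function of $W$, so the hypothesis needs justification. For symmetric weights, their predictions near the transition disagreed with their hard-tanh simulations. This leaves open the range of scales in which a nonlinear equilibrium layer is well-posed and stable.

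We settle this question for the layer (1). Write $g$ for the gain, so that the entries of $W$ have variance $g^2/n$.

| Weights | Contraction | Monotonicity | This paper (sharp) |
|---|---|---|---|
| Orthogonal | $g<1$ | $g<1$ | $g<\sqrt2$ |
| Symmetric | $g<1/2$ | $g<1/2$ | $g<1/\sqrt2$ |
| Independent entries | $g<1/2$ | $g<1/\sqrt2$ | $g<\sqrt2$ |

Our contributions are the following.

- We give a finite-width criterion for unique solvability of (1) for all inputs at once (Theorem 1). It needs no Gaussianity, independence or moment bounds for the entries of $W$.
- We prove the thresholds in the table, with convergence of the backward iteration below them (Theorem 2).
- We prove an error bound for approximate equilibria (Proposition 1). It gives width-independent linear convergence of forward solvers up to the threshold (Theorems 3 and 4).

Section 2 reviews earlier work. Section 3 develops the general method, and Section 4 applies it to the three initializations. Section 5 concludes. Two technical lemmas are proved in the appendix.

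## 2 Background and Related Work

**Well-posedness of equilibrium layers.** The equation $z=(Wz+b)_+$ is a linear complementarity problem. It has a unique solution for every $b\in\mathbb R^n$ exactly when all principal minors of $I-W$ are positive [9]. Contraction, $\|W\|<1$, and monotonicity, $W+W^\top\prec 2I$, both imply this. For symmetric $W$ the condition is $W\prec I$, which fails for $g>1/2$. No certificate valid for all $b$ can therefore reach our symmetric threshold.

**Predictions for random weights.** If a fraction $p$ of the neurons is active, the freeness calculation of [8] gives Jacobian spectral radius $g\sqrt p$ for Gaussian and orthogonal weights, and $2g\sqrt p$ for symmetric weights. Their layer injects the input through $W$, but with $p=1/2$ these formulas match our thresholds. Related transitions were predicted for Lotka–Volterra systems [10], and the symmetric case was analyzed rigorously under a spectral norm condition in [11]. Kac–Rice calculations for smooth Gaussian networks appear in [12].

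**Sign symmetry.** A sign-symmetric vector with no zero coordinate lies in a given orthant with probability $2^{-n}$. This observation underlies the average-case analysis of pivoting methods [13], and Lemma 1 below is a version of that classical count. Serván et al. [14] used it to find the law of the set of surviving species, under a global stability hypothesis that already guarantees uniqueness. Hanin and Nica [15] used sign symmetry to replace the gates of feedforward ReLU networks by independent ones. Here we apply the count to solutions escaping to infinity, to whole subspaces of inputs, and to approximate solutions. This is what makes a global hypothesis unnecessary.

**Nonconvex landscapes.** Montanari and Richard [16] computed the maximum of a Gaussian quadratic form over nonnegative unit vectors, which is $\sqrt2g$ in our normalization. Huang and Sellke [17] passed from exact to approximate critical points in spherical spin glasses to obtain convergence guarantees. Proposition 1 plays that role here. The step from an error bound to a linear rate follows Luo and Tseng [18].

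**Standard tools.** We use Brouwer degree, invariance of domain, Gaussian concentration, the usual bounds on singular values of Gaussian matrices, and the circular and semicircle laws [19, 20]. We also use three further facts.

*Fact 1* [21]. A $d$-dimensional subspace of $\mathbb R^n$ meets at most $K_{n,d}=2\sum_{j<d}\binom{n-1}{j}$ open orthants.

*Fact 2* [19, 22]. Let $X_k$ be $k\times k$ with i.i.d. centered entries of variance one and finite fourth moment. For fixed $m$, $\|(X_k/\sqrt k)^m\|\le m+1+o(1)$ in probability. If instead $X_k$ is a symmetric Wigner matrix with such entries, then $\|X_k/\sqrt k\|\to2$ in probability.

*Fact 3 (adaptive queries)* [23, 24]. Let $W$ have i.i.d. centered Gaussian entries, or be a multiple of a Haar orthogonal matrix, and let $Y$ be independent of $W$. Let $q_1,\dots,q_k$ be orthonormal, with $q_j$ a function of $Y,Wq_1,\dots,Wq_{j-1}$. Then $(Y,Wq_1,\dots,Wq_k)$ has the law of $(Y,We_1,\dots,We_k)$.

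## 3 Proposed Method

Section 3.1 fixes the model. Section 3.2 compares the gates at an equilibrium with independent gates. Section 3.3 proves well-posedness, and Section 3.4 treats approximate equilibria.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_n=\|v\|/\sqrt n$. With $h$ the binary entropy in nats and $\mu\le1/2$, there are at most $e^{h(\mu)n}$ subsets of $[n]$ of size at most $\mu n$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$ for all large $n$. Constants never depend on $n$.

### 3.1 Structure of the layer

In terms of the preactivation $u=Wz+Ux$, equation (1) reads
$$F(u)=Ux,\qquad F(u):=u-Wu_+ ,\qquad z=u_+ .$$
We call a solution $u$ an *equilibrium*.

A *gate matrix* is a diagonal matrix $D$ with entries in $\{0,1\}$. Its open orthant $\mathcal O_D$ consists of the $u$ with $u_i>0$ where $D_{ii}=1$ and $u_i<0$ elsewhere. We call $D$ *compatible* with $u$ if $u$ lies in the closure of $\mathcal O_D$. In that case
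$$F(u)=M_Du,\qquad M_D:=I-WD .$$
The symbol $\mathbf D$ denotes a uniformly random gate matrix, independent of everything else.

Suppose that an equilibrium lies in $\mathcal O_D$, that $M_D$ is invertible, and that a loss has gradient $y$ with respect to $z$. Its gradient with respect to $Ux$ is $M_D^{-\top}Dy$. This is the fixed point of the backward iteration [2, 3, 4]
$$c_{t+1}=(WD)^\top c_t+Dy . \tag{2}$$

Let $\Sigma$ range over diagonal matrices with entries $\pm1$. We assume the following.

- **(A1)** $\Sigma W\Sigma$ has the law of $W$ for every $\Sigma$.
- **(A2)** $U\in\mathbb R^{n\times d}$, with $1\le d\le n$, is independent of $W$ and has a density. Also $\Sigma U$ has the law of $U$ for every $\Sigma$.
- **(A3)** Almost surely, for every $D$, no nonzero vector of $V_D:=\{u:M_Du\in\operatorname{range}U\}$ has $d$ zero coordinates.

A random bias is included by appending a constant to $x$. Assumption (A3) is a general position condition. It holds whenever all $M_D$ are almost surely invertible, because $M_D^{-1}U$ then has a density given $W$. Since $\dim V_D\ge d$ always, (A3) says that restricting $V_D$ to any $d$ coordinates is a bijection.

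### 3.2 Transfer to independent gates

A family of sets $Z(W,U,D)\subseteq\mathbb R^n$ is *equivariant* if $Z(\Sigma W\Sigma,\Sigma U,D)=\Sigma Z(W,U,D)$ for all $\Sigma$. An event is *invariant* if it is unchanged by the same substitution. Let $K(Z)$ be the number of open orthants that meet $Z$.

**Lemma 1.** *Under (A1) and (A2), every measurable equivariant family satisfies*
$$\mathbb E\,\#\{D: Z(W,U,D)\cap\mathcal O_D\ne\emptyset\}=\mathbb E\,K\big(Z(W,U,\mathbf D)\big).$$

*Proof.* Fix $D$. The matrices $\Sigma$ act transitively on the $2^n$ open orthants, so $Z(W,U,D)$ meets each of them with the same probability. That probability is $2^{-n}\mathbb EK(Z(W,U,D))$. Sum over $D$. ∎

Fix $x\ne0$ and put $b=Ux$, which has a density given $W$. Almost surely, for every $D$, the equation $M_Du=b$ has no solution if $M_D$ is singular. Otherwise it has one solution, with no zero coordinate. Each equilibrium $u$ thus has a single compatible gate matrix $D(u)$.

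**Corollary 1.** *For every invariant event $\mathcal E$,*
$$\mathbb E\,\#\{u:F(u)=b,\ (W,b,D(u))\in\mathcal E\}=\mathbb P\big((W,b,\mathbf D)\in\mathcal E,\ \det M_{\mathbf D}\ne0\big).$$

*Proof.* Take $Z=\{u:M_Du=b\}$ on $\mathcal E$, and $Z=\emptyset$ otherwise. This family is equivariant because $\Sigma$ commutes with $D$. Apply Lemma 1. ∎

Consequently, if an invariant property fails for independent gates with probability $\delta$, then it fails at some equilibrium with probability at most $\delta$.

### 3.3 Well-posedness of the layer

Corollary 1 does not show that an equilibrium exists. For that we raise the gain from zero and count the ways in which a solution can escape to infinity.

**Lemma 2.** *Assume (A1) and (A2), and let $b=Ux$ with $x\ne0$. The set*
$$\{u:\ u=tWu_++b\text{ for some }t\in[0,1]\}$$
*is unbounded with probability at most $2n\,\mathbb P(W\mathbf D\text{ has a real eigenvalue}\ge1)$.*

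*Proof.* Call $t\in[0,1]$ singular for $D$ if $I-tWD$ is singular. There are at most $n$ such values, and there are none unless $WD$ has a real eigenvalue $\ge1$. Almost surely, $b$ has no zero coordinate and lies in the range of none of these finitely many singular matrices.

The coordinates of $u^D(t)=(I-tWD)^{-1}b$ are rational in $t$. None vanishes identically, since $u^D(0)=b$. Hence $u^D(t)$ has a constant sign vector in $\{\pm1\}^n$ just to the left of each singular value, and another just to the right. Let $Z(W,b,D)$ be the set of these at most $2n$ sign vectors. It is equivariant.

Suppose that solutions $(t_k,u_k)$ satisfy $\|u_k\|\to\infty$. Passing to a subsequence, one $D$ is compatible with all $u_k$, and $t_k\to t^*$. No $t_k$ is singular for $D$, so $u_k=u^D(t_k)$. Unboundedness forces $t^*$ to be singular. Along a further subsequence, $t_k$ approaches $t^*$ from one side. Thus $Z(W,b,D)$ meets $\mathcal O_D$. Lemma 1 and Markov's inequality give the bound. ∎

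**Theorem 1.** *Assume (A1)–(A3). Let $\mathcal G$ be an invariant set of pairs $(W,D)$ on which $WD$ has no real eigenvalue $\ge1$, and let $\delta=\mathbb P((W,\mathbf D)\notin\mathcal G)$. With probability at least $1-(2n+K_{n,d})\delta$, both of the following hold.*

1. *Every $x\in\mathbb R^d$ has exactly one equilibrium.*
2. *If $x\ne0$, every $D$ compatible with that equilibrium satisfies $(W,D)\in\mathcal G$.*

*Proof.* Call $D$ bad if $(W,D)\notin\mathcal G$. Apply Lemma 1 with $Z=V_D$ for bad $D$ and $Z=\emptyset$ otherwise. By Fact 1, outside an event of probability $K_{n,d}\delta$, no bad $D$ has $V_D\cap\mathcal O_D\ne\emptyset$.

Let $u\ne0$ satisfy $F(u)\in\operatorname{range}U$, and let $D$ be compatible with $u$. Then $u\in V_D$. By (A3), $u$ has fewer than $d$ zero coordinates, and these can be perturbed arbitrarily within $V_D$. So $V_D$ meets $\mathcal O_D$, and $D$ is not bad. Moreover $\det M_D>0$, because $t\mapsto\det(I-tWD)$ has no root in $[0,1]$. Since $U$ is almost surely injective, this proves the second claim for all equilibria.

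It also shows that $F(u)=0$ only for $u=0$, which settles $x=0$. By positive homogeneity, $F$ is proper. It therefore has a Brouwer degree that does not depend on the target point. By Lemma 2 with $b=Ue_1$, outside a further event of probability $2n\delta$, the homotopy $u\mapsto u-tWu_+-b$ has all its zeros in one ball. Hence $\deg F=1$.

Now let $x\neq0$ be arbitrary. The set $F^{-1}(Ux)$ is nonempty because the degree is nonzero. It is finite because each closed orthant contains at most one of its points.

Around each such point $u$, choose a small ball $B$ whose closure contains no other preimage and meets only orthants compatible with $u$. Choose $v\in B$ so close to $u$ that $\deg(F,B,F(v))=\deg(F,B,Ux)$. Because the compatible $M_D$ are invertible, we may also require that $F(v)$ avoids the image of the coordinate hyperplanes, which is a null set. All preimages of $F(v)$ in $B$ then have positive Jacobian determinant, so the local degree at $u$ is at least one. The local degrees sum to one, so there is exactly one preimage. ∎

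### 3.4 Error bound for approximate equilibria

Uniqueness does not exclude distant points with a small residual, where a solver could stall. To exclude them, we apply Lemma 1 to sets of approximate solutions. The next lemma, proved in Appendix A, shows that these sets meet few orthants.

**Lemma 3.** *For all $L,R>0$ and $\mu\in(0,1/2)$, there are $s,\varepsilon>0$ with the following property. Let $\|M\|\le L+1$, $b\sim N(0,I_n)$, and*
$$Z_M=\{u:\|u\|_n<R,\ \|Mu-b\|_n<\varepsilon\}.$$
*With probability at least $1-4^{-n}$, we have $K(Z_M)\le e^{2h(\mu)n}$, and every $u\in Z_M$ has at most $\mu n$ coordinates with $|u_i|\le s$.*

Call $D$ *$L$-good* if $WD$ has no real eigenvalue $\ge1$ and $\|M_D^{-1}\|\le L$.

**Proposition 1.** *Assume (A1)–(A3) with $d=1$ and $U=b\sim N(0,I_n)$. Suppose that w.o.p. $\|W\|\le L$ and $\mathbf D$ is $L$-good. For every $R$ and every sufficiently small $\mu>0$, there are $s,\varepsilon>0$ such that w.o.p. the following holds. There is a unique solution $u^*$ of $F(u)=b$. Every $u$ with $\|u\|_n<R$ and $\|F(u)-b\|_n<\varepsilon$ has at most $\mu n$ coordinates with $|u_i|\le s$, and satisfies*
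$$\|u-u^*\|\le L\,\|F(u)-b\| .$$

*Proof.* Let $e^{-c_0n}$ bound the failure probability in the hypothesis, and take $\mu<1/6$ with $3h(3\mu)<c_0$. Theorem 1 gives existence and uniqueness. Take $s,\varepsilon$ from Lemma 3, and decrease $\varepsilon$ so that $\varepsilon<s\sqrt\mu/L$.

Call $D$ *regular* if every gate matrix differing from it in at most $3\mu n$ entries is $L$-good. Flipping a fixed set of entries preserves the law of $\mathbf D$. So $\mathbf D$ is irregular with probability at most $e^{(h(3\mu)-c_0)n}$.

Apply Lemma 1 with $Z=Z_{M_D}$ when $\|W\|\le L$ and $D$ is irregular, and $Z=\emptyset$ otherwise. By Lemma 3, the expected number of $D$ for which $Z$ meets $\mathcal O_D$ is at most
$$e^{2h(\mu)n}e^{(h(3\mu)-c_0)n}+2^n4^{-n}.$$
This is exponentially small. By a union bound, w.o.p. the coordinate bound of Lemma 3 also holds for all $2^n$ matrices $M_D$.

Let $u$ be as in the statement, with a compatible $D$. Then $u\in Z_{M_D}$, which proves the coordinate bound. The set $Z_{M_D}$ is open, so it meets $\mathcal O_D$. Hence $D$ is regular.

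Put $B=\{v:\|v-u\|_n\le s\sqrt\mu\}$. Each $v\in B$ differs from $u$ by more than $s$ in at most $\mu n$ coordinates. Thus, for $v,v'\in B$,
$$F(v)-F(v')=(I-WD')(v-v'),$$
where $D'$ is diagonal with entries in $[0,1]$ and agrees with $D$ outside at most $3\mu n$ coordinates.

Write $D'=\mathbb E\tilde D$, where $\tilde D$ is a gate matrix with independent entries. Every value of $\tilde D$ is $L$-good, so $\det M_{\tilde D}>0$. The determinant and adjugate of $I-WD'$ are affine in each diagonal entry of $D'$. Therefore
$$(I-WD')^{-1}=\frac{\mathbb E[\det(M_{\tilde D})\,M_{\tilde D}^{-1}]}{\mathbb E\det M_{\tilde D}},$$
where the expectations are over $\tilde D$ only. This matrix has norm at most $L$, and so
$$\|v-v'\|\le L\|F(v)-F(v')\|\qquad(v,v'\in B). \tag{3}$$

Let $B'$ be the open $\|\cdot\|_n$-ball of radius $s\sqrt\mu/L$ around $F(u)$. By (3), $F$ is injective on $B$ and $F(\partial B)$ misses $B'$. By invariance of domain, $F(B)\cap B'$ is open. It is also nonempty and closed in $B'$, so it equals $B'$. Since $b\in B'$, we get $u^*\in B$. Now apply (3) to $u$ and $u^*$. ∎

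## 4 Three Representative Initializations

Let $\xi$ be an odd Lipschitz function of a standard Gaussian variable, and suppose that $\xi$ has variance one and a density. Gaussian, uniform and truncated Gaussian laws qualify. Let $U$ have i.i.d. centered Gaussian entries. We consider three families with gain $g>0$.

- **Orthogonal:** $W=gO$ with $O$ Haar orthogonal. Put $g_c=\sqrt2$.
- **Symmetric:** $W_{ij}=W_{ji}=g\xi_{ij}/\sqrt n$, independently for $i\le j$. The diagonal may be multiplied by $\sqrt2$, which includes the Gaussian orthogonal ensemble. Put $g_c=1/\sqrt2$.
- **Independent:** $W_{ij}=g\xi_{ij}/\sqrt n$, independently for all $i,j$. Put $g_c=\sqrt2$.

Assumptions (A1) and (A2) are immediate. For the last two families, $\det M_D$ is a nonzero polynomial in the entries, so (A3) holds.

For orthogonal weights, $\det M_D$ is real analytic on each component of the orthogonal group. Unless $g=1$ and $D=I$, it is nonzero at some diagonal sign matrix in that component, and hence nonzero almost surely. In the remaining case, $\dim\ker(I-O)\le1$ almost surely. Then $V_I$ is $d$-dimensional with a rotation invariant law, and (A3) again holds.

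The following estimates concern independent gates only. They are proved in Appendix B.

**Lemma 4.**

*(a) If $g/g_c<\rho<1$, there is $C$ such that w.o.p. $\|W\|\le3$ and $\|(W\mathbf D)^t\|\le C\rho^t$ for all $t$.*

*(b) Let $g/g_c<\rho<1$, with orthogonal or independent Gaussian weights. There are $m$ and $\eta'>0$ such that w.o.p. $\|D_mW\cdots D_1W\|\le\rho^m$ for all diagonal $D_j$ with entries in $[0,1]$ that agree with $\mathbf D$ outside a common set of at most $\eta'n$ coordinates.*

*(c) If $1<\rho<g/g_c$, then $\|(W\mathbf D)^t\|\ge\rho^t$ with probability tending to one. This holds for all $t$ at once for symmetric and independent weights, and for each fixed $t$ for orthogonal weights.*

### 4.1 Thresholds and the backward iteration

**Theorem 2.** *Consider any of the three families.*

*(a) Let $g/g_c<\rho<1$. There are $C,c>0$ such that, for $d\le cn$, w.o.p. every $x\in\mathbb R^d$ has exactly one equilibrium. For $x\ne0$, every compatible $D$ satisfies $\|(WD)^t\|\le C\rho^t$ for all $t$. In particular, (2) satisfies $\|c_t-c_\infty\|\le C\rho^t\|c_0-c_\infty\|$ for all $y$ and $c_0$.*

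*(b) Let $1<\rho<g/g_c$ and fix $x\ne0$. With probability tending to one, every equilibrium satisfies $\|(WD)^t\|\ge\rho^t$, with $t$ quantified as in Lemma 4(c). Hence no bound of the form in (a) holds above $g_c$.*

*Proof.* For (a), apply Theorem 1 with $\mathcal G=\{\|(WD)^t\|\le C\rho^t\text{ for all }t\}$. Lemma 4(a) gives $\delta\le e^{-c_0n}$. Also $K_{n,d}\le2e^{h(c)n}$, so any $c<1/2$ with $h(c)<c_0$ suffices. For (b), combine Lemma 4(c) with Corollary 1. ∎

Near the threshold, the update is not a contraction in any norm. On the positive orthant its Jacobian is $W$, whose spectral radius then exceeds one.

From now on we fix one input $x\neq0$ and let $g<g_c$. By homogeneity we may assume $b=Ux\sim N(0,I_n)$, so that w.o.p. $1/2\le\|b\|_n\le2$. We write $z^*=u^*_+$. By Lemma 4(a), Proposition 1 applies with $L=\max\{3,C/(1-\rho)\}$. Theorems 3 and 4 extend to exponentially many prescribed inputs by a union bound.

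### 4.2 Forward iteration with symmetric weights

For symmetric $W$, the solutions of (1) are the first-order stationary points of
$$H(z)=\tfrac12z^\top(I-W)z-b^\top z\qquad\text{on }z\ge0 .$$
For $g>1/2$, a positive fraction of the eigenvalues of the Hessian is negative. Projected gradient descent on $H$ is the damped iteration
$$z_{t+1}=\big((1-\alpha)z_t+\alpha(Wz_t+b)\big)_+ . \tag{4}$$

**Theorem 3.** *Let the weights be symmetric, $g<1/\sqrt2$, and $0<\alpha<4/5$. There are $C$ and $\beta<1$ such that w.o.p. (4) satisfies*
$$\|z_t-z^*\|\le C\beta^t\|z_0-z^*\|\qquad\text{for all }z_0\in\mathbb R^n\text{ and all }t .$$

*Proof.* By Fact 2 and concentration, w.o.p. $\|W\|\le3/2$. Fix $\rho\in(\sqrt2g,1)$.

*Step 1: coercivity.* Let $\lambda_+=\max\{z^\top Wz:z\ge0,\|z\|=1\}$, and suppose $\lambda_+>\rho$. Maximize $\frac12z^\top Wz+b^\top z$ over $z\ge0$ with $\|z\|=r$. The optimality conditions give
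$$Wz+b=\lambda z-\nu,\qquad\nu\ge0,\qquad\nu^\top z=0 .$$
The maximum is at least $\lambda_+r^2/2-\|b\|r$, so $\lambda\ge\lambda_+-3\|b\|/r$. This exceeds $\rho$ for large $r$. The vector $u=Wz+b$ then has $u_+=\lambda z$, and it solves $u=t(W/\rho)u_++b$ with $t=\rho/\lambda<1$. These solutions are unbounded as $r\to\infty$.

Apply Lemma 2 to $W/\rho$, and Lemma 4(a) with a rate in $(\sqrt2g,\rho)$. They show that this event has exponentially small probability. Hence w.o.p. $\lambda_+\le\rho$. In particular, $H$ is coercive on the orthant, and its only stationary point $z^*$ is its minimizer.

*Step 2: a global error bound.* For every $u$ we have $u_+^\top F(u)\ge(1-\rho)\|u_+\|^2$. Since $u=F(u)+Wu_+$, it follows that
$$\|u\|\le C_0\|F(u)\|,\qquad C_0=1+\tfrac{3}{2(1-\rho)} .$$
Apply Proposition 1 with $R=3C_0$, and assume $\varepsilon\le1$. If $\|F(u)-b\|_n<\varepsilon$, then $\|u\|_n<R$ and the proposition applies. Otherwise,
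$$\|u-u^*\|_n\le C_0\big(\|F(u)-b\|_n+4\big)\le C_0(1+4/\varepsilon)\|F(u)-b\|_n .$$
In both cases, for a constant $C_1$,
$$\|u-u^*\|\le C_1\|F(u)-b\|. \tag{5}$$

*Step 3: the rate.* Let $y=(1-\alpha)z_t+\alpha(Wz_t+b)$ and $u=y_++(y-y_+)/\alpha$. Then $u_+=z_{t+1}$ and
$$F(u)-b=\big((\alpha^{-1}-1)I+W\big)(z_t-z_{t+1}).$$
By (5), $\|z_{t+1}-z^*\|\le C_2\|z_t-z_{t+1}\|$.

Next, $\nabla H(z_{t+1})=(F(u)-b)+(-u)_+$. The vector $(-u)_+$ is nonnegative and orthogonal to $z_{t+1}$, so its inner product with $z_{t+1}-z^*$ is at most zero. Put $\Delta_t=H(z_t)-H(z^*)$. Since $\|I-W\|\le5/2$,
$$\Delta_{t+1}\le\|F(u)-b\|\,\|z_{t+1}-z^*\|+\tfrac54\|z_{t+1}-z^*\|^2\le C_3\|z_t-z_{t+1}\|^2 .$$

For $t\ge1$ we have $z_t\ge0$, and the descent inequality for projected gradient steps gives
$$\Delta_t-\Delta_{t+1}\ge(\alpha^{-1}-\tfrac54)\|z_t-z_{t+1}\|^2 .$$
Hence $\Delta_{t+1}\le C_4(\Delta_t-\Delta_{t+1})$, and $\Delta_t$ decays geometrically. The same inequality gives $\|z_{t+1}-z^*\|^2\le C_5\Delta_t$ for $t\ge1$. Finally, the update is Lipschitz and fixes $z^*$, so $\Delta_1$ and $\|z_1-z^*\|^2$ are both at most $C_6\|z_0-z^*\|^2$. ∎

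The method also gives the size of the output.

**Corollary 2.** *For symmetric weights with $g<1/\sqrt2$,*
$$\|z^*\|_n^2\to\frac{(1-2g^2)^{-1/2}-1}{2g^2}\qquad\text{in probability.}$$

*Proof.* Let $S$ be the support of the gate matrix, and let $W_S$ be the corresponding principal submatrix. Then $\|z^*\|^2=b_S^\top(I-W_S)^{-2}b_S$, which is an invariant quantity. For independent gates, the spectrum of $W_S$ converges to the semicircle law $\sigma$ of radius $\sqrt2g$, and $\|W_S\|\to\sqrt2g<1$. The Gaussian quadratic form divided by $n$ thus converges to $\frac12\int(1-\lambda)^{-2}d\sigma(\lambda)$, which is the stated value. Apply Corollary 1. ∎

Treating $z^*$ as independent of $W$ would give the different value $1/(2-g^2)$. So for invariant quantities the gates may be treated as independent of symmetric weights, while the activations may not.

### 4.3 Forward iteration with orthogonal weights

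**Theorem 4.** *Let the weights be orthogonal or independent Gaussian, and let $g/\sqrt2<\rho<1$. There is $C$ such that w.o.p. the iteration $z_{t+1}=(Wz_t+b)_+$ with $z_0=0$ satisfies $\|z_t-z^*\|\le C\rho^t\|b\|$ for all $t$.*

*Proof.* Put $u_0=0$ and $u_{t+1}=Wz_t+b$. Take $m$ and $\eta'$ from Lemma 4(b). The event in that lemma is invariant, so by Corollary 1 it holds w.o.p. with $D^*=D(u^*)$ in place of $\mathbf D$.

Let $R_0=2/(1-\rho)$. Apply Proposition 1 with $R>\max\{R_0,2L\}$ and $\mu\le\eta'/(m+1)$. By Theorem 2, $\|u^*\|_n\le2L$. Hence $u^*$ has at most $\mu n$ coordinates with $|u_i^*|\le s$.

*Step 1: a basin of constant radius.* Suppose that $\|z_t-z^*\|_n\le r_0:=3^{-m}s\sqrt\mu$. For $1\le j\le m$ we have $\|u_{t+j}-u^*\|_n\le s\sqrt\mu$ and
$$z_{t+j}-z^*=D_jW(z_{t+j-1}-z^*),$$
where $D_j$ holds the secant slopes of ReLU between $u_{t+j}$ and $u^*$. The $D_j$ agree with $D^*$ outside a common set of at most $(m+1)\mu n$ coordinates. Hence $\|z_{t+m}-z^*\|\le\rho^m\|z_t-z^*\|$, and the argument repeats from time $t+m$.

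*Step 2: reaching the basin.* Fix an integer $k$ and a number $\omega>0$ with $(g+\omega)^2(\frac12+\omega)\le\rho^2$. Gram–Schmidt gives adaptive orthonormal vectors $q_1,\dots,q_k$ whose span contains $z_1,\dots,z_k$. By Fact 3, w.o.p. $W$ has norm at most $g+\omega$ on this span.

By the same fact, $V=\operatorname{span}(b,Wq_1,\dots,Wq_k)$ is a uniformly random subspace of dimension $k+1$. It contains $u_0,\dots,u_{k+1}$. We claim that w.o.p.
$$\|v_+-v'_+\|_n^2\le\tfrac12\|v-v'\|_n^2+\omega\big(\|v\|_n^2+\|v'\|_n^2\big)\qquad(v,v'\in V). \tag{6}$$

To see this, realize $V$ as the range of a standard Gaussian matrix $\Gamma\in\mathbb R^{n\times(k+1)}$. For real $p,p'$,
$$(p_+-p'_+)^2+((-p)_+-(-p')_+)^2\le(p-p')^2 .$$
By symmetry, $\mathbb E\|(\Gamma a)_+-(\Gamma a')_+\|_n^2\le\frac12\|a-a'\|^2$. The singular values of $\Gamma/\sqrt n$ are w.o.p. within any fixed distance of one. Bernstein's inequality on a constant-size net of the sphere $\|a\|^2+\|a'\|^2=1$, followed by homogeneity, gives (6).

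Taking $v'=0$ in (6) gives $\|u_{t+1}\|_n\le\rho\|u_t\|_n+2$. So $\|u_t\|_n\le R_0$ for $t\le k+1$. Put $\ell_t=\|u_{t+1}-u_t\|_n=\|F(u_t)-b\|_n$. Then (6) gives $\ell_t^2\le\rho^2\ell_{t-1}^2+4\omega R_0^2$, and hence
$$\ell_k^2\le4\rho^{2k}+\frac{4\omega R_0^2}{1-\rho^2}.$$
Choose $k$ and $\omega$ so that $\ell_k<\min\{\varepsilon,r_0/L\}$. Proposition 1 gives $\|z_k-z^*\|_n\le r_0$, and Step 1 applies from time $k$. The earlier errors are at most $R_0+2L$ in the norm $\|\cdot\|_n$ and are absorbed into $C$. ∎

## 5 Conclusion

For ReLU equilibrium layers with sign-symmetric initialization, one random principal submatrix controls existence, uniqueness and stability. This yields sharp thresholds for orthogonal, symmetric and independent weights, beyond the ranges given by contraction and monotonicity.

The results have the following limits. The argument uses the two-piece form of ReLU and a centered input injection, so it does not cover the hard-tanh model of [8]. Sharpness concerns stability, and unstable equilibria may exist above the threshold. For symmetric weights, our global convergence theorem uses damping. For independent non-Gaussian entries, we prove well-posedness and backward convergence but give no global forward guarantee.

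## Broader Impact

This work is theoretical. Its direct use is in choosing the initial scale of equilibrium layers.

## Appendix A. Proof of Lemma 3

Let $\gamma$ be a $j$-dimensional Gaussian vector with any mean and covariance at least $\tau^2I$. Bounding its density and the volume of a ball gives
$$\mathbb P(\|\gamma\|\le r)\le\Big(\frac{\sqrt e\,r}{\tau\sqrt j}\Big)^j. \tag{7}$$

Choose positive constants in this order:

1. $s$ with $\big(4\sqrt e\,(L+1)s/\sqrt\mu\big)^{\mu/4}\le1/16$;
2. $\zeta=s\sqrt{\mu/8}$;
3. $\theta\le\mu/5$ with $(1+2R/\zeta)^\theta\le e^{h(\mu)}$;
4. $\kappa$ and $\varepsilon\le\kappa\zeta$ with $\big(\sqrt e\,(\kappa R+\varepsilon)/\sqrt\theta\big)^\theta\le1/4$.

Let $E$ be the span of the right singular vectors of $M$ with singular value below $\kappa$.

*Case $\dim E>\theta n$.* Let $P$ project onto the corresponding left singular vectors. If $Z_M\ne\emptyset$, then $\|Pb\|_n\le\kappa R+\varepsilon$. By (7), this has probability at most $4^{-n}$. If $Z_M$ is empty, both claims are trivial.

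*Case $\dim E\le\theta n$.* Let $M^\dagger$ invert the singular values that are at least $\kappa$ and set the others to zero. Then $M^\dagger M$ projects onto $E^\perp$, and $\|M^\dagger\|\le1/\kappa$.

In the norm $\|\cdot\|_n$, take a $\zeta$-net $\mathcal N$ of the radius-$R$ ball of $E$, with $|\mathcal N|\le e^{h(\mu)n}\le2^n$. Every $u\in Z_M$ satisfies $\|M^\dagger Mu-M^\dagger b\|_n\le\zeta$. Hence $\|u-v\|_n\le2\zeta$ for some $v=M^\dagger b+w$ with $w\in\mathcal N$.

Fix $w$ and a coordinate set $T$ with $|T|>\mu n/2$. The space $\mathbb R^T\cap E^\perp$ has dimension at least $\mu n/4$. The projection of $v$ onto it has covariance at least $(L+1)^{-2}I$. If $|v_i|\le2s$ throughout $T$, this projection has norm at most $2s\sqrt n$. By (7), that has probability at most $16^{-n}$.

There are at most $4^n$ pairs $(w,T)$. So with probability at least $1-4^{-n}$, every such $v$ has at most $\mu n/2$ coordinates with $|v_i|\le2s$.

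Moreover, $|u_i-v_i|>s$ for at most $4\zeta^2n/s^2=\mu n/2$ coordinates. Thus, outside at most $\mu n$ coordinates, $|u_i|>s$ and $u_i$ has the sign of $v_i$. This proves the coordinate bound. It also gives $K(Z_M)\le|\mathcal N|e^{h(\mu)n}\le e^{2h(\mu)n}$. ∎

## Appendix B. Proof of Lemma 4

Let $S$ be the support of $\mathbf D$. W.o.p. $|S|/n$ is within any fixed distance of $1/2$. We condition on such a value $\mathbf D=D$.

**Part (b).** Fix $r\in(g/\sqrt2,\rho)$. There are $\eta,c_1>0$ such that any fixed submatrix of $W$ with at most $(\frac12+2\eta)n$ rows and $\lfloor\eta n\rfloor$ columns has norm at most $r$, with probability at least $1-e^{-c_1n}$. For Gaussian weights, this is the usual singular value bound. For orthogonal weights, represent the chosen columns as $g\Gamma(\Gamma^\top\Gamma)^{-1/2}$ with $\Gamma$ Gaussian. Then bound the chosen rows of $\Gamma$ from above and the least singular value of $\Gamma$ from below.

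Choose $m$ with $\sqrt{3m/\eta}\,r^m\le\rho^m$. Then choose $\eta'\le\eta/(2m)$ with $h(\eta')<c_1$. Partition $[n]$ into at most $3m/\eta$ blocks, each of size at most $\eta n/(2m)$.

Fix a block $B$ and a set $T$ with $|T|\le\eta'n$. Define
$$E_1=\mathbb R^{B\cup T},\qquad E_{j+1}=E_1+DWE_j .$$
These spaces increase, $\dim E_m\le\eta n$, and $E_m$ has an adaptively chosen orthonormal basis. Pad this basis to $\lfloor\eta n\rfloor$ vectors and apply Fact 3. With probability at least $1-e^{-c_1n}$,
$$\|(Wv)_{S\cup T}\|\le r\|v\|\qquad\text{for all }v\in E_m .$$
By a union bound, w.o.p. this holds for all $B$ and $T$.

Let $D'$ be diagonal with entries in $[0,1]$ and agree with $D$ outside $T$. For $j\le m$, the matrix $D'W$ maps $E_j$ into $E_{j+1}$ with norm at most $r$. Hence $D_mW\cdots D_1W$ has norm at most $r^m$ on each $\mathbb R^B$. By Cauchy–Schwarz over the blocks, its norm is at most $\sqrt{3m/\eta}\,r^m\le\rho^m$.

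**Part (a).** For orthogonal weights, this follows from (b) and $(WD)^t=W(DW)^{t-1}D$.

In the other two families, $W$ is an $O(n^{-1/2})$-Lipschitz function of a standard Gaussian vector, in the Frobenius norm. Fact 2 and Gaussian concentration give $\|W\|\le3$ w.o.p.

Fix $r\in(g/g_c,\rho)$ and $m$ with $(m+2)r^m<\rho^m$. For $|S|/n$ close enough to $1/2$, Fact 2 gives $\|W_S^m\|\le(m+2)r^m$ with probability tending to one. The function $W\mapsto\|W_S^m\|$ is $m3^{m-1}$-Lipschitz on $\{\|W\|\le3\}$, and it extends to all matrices with the same constant. Concentration about the median gives $\|W_S^m\|\le\rho^m$ w.o.p. The claim follows from $\|(WD)^t\|\le3\|W_S^{t-1}\|$ for $t\ge1$ and submultiplicativity.

**Part (c).** The nonzero eigenvalues of $WD$ are those of $W_S$. For symmetric and independent weights, the semicircle and circular laws show that the spectral radius of $W_S$ exceeds $\rho$ with probability tending to one.

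For orthogonal weights, fix $t$ and $l\in S$. The space spanned by the vectors $(DW)^ie_l$ with $0\le i<t$ has an adaptive basis. All singular values of a fixed $|S|\times t$ submatrix of $W$ exceed $\rho$ with probability tending to one. By Fact 3, $\|DWv\|\ge\rho\|v\|$ on that space, again with probability tending to one. Hence $\|(WD)^t\|\ge\|(DW)^te_l\|\ge\rho^t$. ∎
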